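# One Gradient per Participation: When Sublinear Speedup Is Unavoidable under Intermittent Client Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the server can choose only among the clients that happen to be available. Yan et al. proved a sublinear speedup for their algorithm FedLaAvg in this setting and asked whether their rate is tight. Later work recovered a linear speedup in the limit of high accuracy. We determine the complexity before that limit as well, under a favorable availability pattern. Each of $N$ clients is available independently with probability $1/E$, the server selects at most $K\le N/E$ of them, and each returns one stochastic gradient. For $L$-smooth local objectives with initial gap $B$ and gradient variance $\sigma^2$, the optimal number of iterations to find an $\epsilon$-stationary point is

$$\frac NK+\frac{LB}{\epsilon^2}\left(1+\frac{\sqrt N}{K}+\frac{\sigma^2}{K\epsilon^2}+\sqrt{\frac{E\sigma}{K\epsilon}}\right).$$

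This holds up to a factor $O(\log^{3/2}N)$ in general, and up to constants in a wide range. The last term, of order $\epsilon^{-5/2}$, is new. Where it dominates, the optimal speedup from $K$ participants is $\sqrt K$. The matching algorithm improves the $N^{2/3}$ dependence of earlier one-gradient methods. A second local gradient at a different point removes the new term.

## 1 Introduction

Federated learning trains one model on data held by many clients. Mobile clients take part only when they are idle, so the server cannot reach a given client on demand.

This matters even when every iteration offers a perfectly random sample of clients. To cancel the differences between clients, an algorithm compares two gradients *of the same client* at nearby points. If each participation yields one gradient, that client has to come back before the model has moved far.

Yan et al. [1] formulated this protocol, with intermittent availability and a cap of $K=\beta N$ participants. They proved the rate $O(E^{1/2}/(N^{1/4}T^{1/2}))$ for FedLaAvg and left its tightness open. For related methods, Gu et al. [2] obtained a linear speedup for large $T$ under additional assumptions, and Wang et al. [3] obtained it without them.

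Write $\kappa=LB/\epsilon^2$ and $s=\sigma/\epsilon$. Earlier methods that use **one gradient per participation** need $O(N+N^{2/3}\kappa)$ iterations when $K=1$ and $\sigma=0$ [4]. The bound stated for SCAFFOLD is $O(((N/K)^{2/3}+s^2/K)\kappa)$ [5]; see also [6]. Methods that **evaluate each selected client at two points** replace $N^{2/3}$ by $\sqrt N$ [7, 8].

The known lower bounds are $\kappa$ [9], $s^2\kappa/K$ [10], and $(N+\sqrt N\kappa)/K$ [11]. None involves $E$. The availability and delay bounds of [2, 12] rely on a shortage of samples or on persistently slow workers. Neither obstacle is present here, since the server can obtain $\Theta(K)$ uniformly random clients per iteration on average, whatever $E$ is.

Our contributions are the following.

- We prove that every randomized algorithm needs $\Omega(\kappa\sqrt{Es/K})$ iterations when $1\le s\le(EK)^{1/3}$, whatever its rules for selection and aggregation. Outside this range, the known bounds are at least as large.
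- We give a matching algorithm. For $E=N$ and $K=1$, it replaces the factor $N^{2/3}+s^2$ by $\widetilde O(\sqrt{N(1+s)}+s^2)$.
- We show that a second local gradient can save a factor polynomial in $N$.

The lower bound builds on the hidden chains of [9, 10] and on the idea in [11] of hiding a dense vector under differences between clients. Our additions are a clock coordinate, a multiscale mask along that clock, and a count of returning clients. The algorithm uses the normalized steps of SPIDER [7] and nested gradient differences as in [13, 14]. Our addition is a way to obtain those differences from a shared pool of clients.

## 2 Problem Formulation

The objective is $f=\frac1N\sum_{i=1}^Nf_i$, with $N\ge4$, on a Euclidean space of any finite dimension. Training starts at $0$.

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le B$.

**Assumption 2.** When queried at $x$, client $i$ uses a fresh sample to return a vector $g$ with $\mathbb Eg=\nabla f_i(x)$ and $\mathbb E\|g-\nabla f_i(x)\|^2\le\sigma^2$, where $\sigma>0$.

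**Assumption 3.** Each client belongs to the available set $\mathcal C^t$ with probability $1/E$, independently of everything else. The cap $K$ satisfies $1\le K\le N/E$.

In iteration $t$, the server sees $\mathcal C^t$, selects at most $K$ of its members, and queries each once. The selections and query points may be arbitrary randomized functions of the history. Client identities are visible and memory is unlimited.

Let $T^*$ be the least number of iterations in which some algorithm, on every instance, outputs $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$. The letters $c$ and $C$ denote positive absolute constants.

Yan et al. require every client to appear in every window of a given length. Assumption 3 implies this over $T$ iterations, with probability $1-\delta$, for windows of length $\lceil E\ln(NT/\delta)\rceil$. They also assume $\mathbb E\|g\|^2\le G^2$. Our hard instance has such a bound, and our algorithm does not need one.

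## 3 Algorithm Design

We first construct an instance on which every algorithm has to wait for clients to return. We then design an algorithm that waits no longer than the instance requires.

### 3.1 A Lower Bound for All Algorithms

**Example 1.** Suppose $1\le s\le(EK)^{1/3}$. Fix integers $n$ and $D$, and let

$$x=(z,y,w_1,\dots,w_n)\in\mathbb R\times(\mathbb R^D)^{n+1}.$$

We use four fixed functions.

- $\phi(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $\phi=0$ elsewhere. The shifts $\phi_k(z)=\phi(z-k)$, $k\in\mathbb Z$, sum to one.
- $\rho(v)=\chi(\|v\|)v$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- $\alpha$ is smooth and nondecreasing, equals $0$ on $(-\infty,\frac1{400}]$, and equals $1$ on $[\frac1{200},\infty)$.
- $H(v)=\int_0^{\|v\|}\min\{(r-1)_+,1\}\,dr$.

All hidden vectors $\theta_k$ and $g_{ijl}$ below are independent $\mathcal N(0,I_D/D)$. For $1\le k\le n$, put $a_k=\alpha(\langle\theta_k,\rho(w_k)\rangle)$. Put $a_k=1$ for $k\le0$ and $a_k=0$ for $k>n$, and let $a(z)=\sum_k\phi_k(z)a_k$.

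With a large absolute constant $M$, define the common function

$$\Phi(x)=100\int_0^z(1-2a(u))\,du-\sum_{k=1}^n\phi_k(z)\big\langle a(z)\theta_k+10^{-3}\rho(w_k),\rho(y)\big\rangle+MH(y)+M\sum_{k=1}^nH(w_k).\tag{1}$$

Let $d_j=2^{j+1}s$ and $A_j=2^{3j/4}s$. Let $Q\ge0$ be the least integer with $A_Q^2\ge\sqrt{EKs}$. With a small absolute constant $\nu$, define the mask of client $i$ by

$$\Psi_i(x)=\nu\sum_{j=0}^Q\sum_{l=0}^{n+1}A_jd_j\,\phi(z/d_j-l)\,\langle g_{ijl},\rho(y/d_j)\rangle.\tag{2}$$

Before rescaling, client $i$ holds $F_i=\Phi+\Psi_i$. Its gradients carry additive centered Gaussian noise with independent coordinates and total variance $(\eta s/2)^2$, where $\eta=10^{-6}$. Half of this variance is spread evenly over $y$, and half over the other coordinates.

**Theorem 1.** *Let $\kappa\ge C$, $1\le s\le(EK)^{1/3}$, and*

$$T\le c\,\kappa\sqrt{\frac{Es}K}=c\,\frac{LB}{\epsilon^{5/2}}\sqrt{\frac{E\sigma}K}.$$

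*For every algorithm that runs for $T$ iterations under Assumption 3, there is an instance satisfying Assumptions 1 and 2 with the following property. With probability at least $4/5$, the output and all query points have $\|\nabla f\|>\epsilon$. The instance also satisfies $\mathbb E\|g\|^2\le C(LB+\epsilon^2\sqrt{EKs})$ everywhere.*

*Proof sketch.* To reach a stationary point, an algorithm must learn $\theta_1,\dots,\theta_n$ in order. It can observe $\theta_k$ only when the clock $z$ lies in $(k-1,k)$. The mask hides this observation unless the same client is also queried at a nearby clock value. A second query at distance $d\ge s$ still leaves variance of order $s^2(d/s)^{3/2}$, up to the top scale.

Suppose the algorithm spends $t$ iterations on each index. It then places $tK$ queries per unit of clock, and each queried client returns at rate $1/E$. The information it gains per index is of order

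$$t\cdot\frac{tK}E\cdot\sum_j\frac{d_j}{A_j^2}\asymp\frac{t^2K}{Es}.$$

This must be at least a constant. The exponent $3/4$ makes both this sum and the smoothness sum $\sum_jA_j/d_j$ converge. Appendix A gives the complete proof. ∎

### 3.2 Federated Pooled Differences

One specified client returns after about $E$ iterations, but some member of a pool of $P$ clients returns after about $E/P$. We therefore query a large pool at an anchor point and use whichever members come back first. Several steps share one pool, which spreads its cost.

**Draws.** To *draw* $b$ gradients at $x$ from an eligible set, the server repeatedly selects available eligible clients uniformly at random and queries them at $x$. In each iteration it selects as many as the cap and the remaining quota allow. In a draw *without repetition*, a selected client stops being eligible.

**Pools.** A pool has an anchor $\bar x$ and a batch size $b$, and serves $\ell$ requests. Suppose first that $\ell b\le N/4$. Draw

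$$P=\min\left\{\lceil N/2\rceil,\ \big\lceil2\ell b+\sqrt{\ell bEK}\big\rceil\right\}$$

gradients $h_i$ at $\bar x$ from all clients, without repetition. Call the selected set $\mathcal P$.

For a request $x$, let $\mathcal U\subset\mathcal P$ be the clients used for earlier requests. Then proceed as follows.

1. Sample $b'\sim\mathrm{Binomial}(b,|\mathcal U|/N)$.
2. Draw $b'$ gradients at $x$ from $\mathcal U$. Draw $b-b'$ gradients at $x$ from $\mathcal P\setminus\mathcal U$, without repetition.
3. Answer with the average of the $b$ differences $g-h_i$.

The point $x$ may depend on the clients in $\mathcal U$. Step 1 prevents the resulting bias by giving these clients exactly their population weight.

If $b\le N/4<\ell b$, renew the pool after every $\lfloor N/(4b)\rfloor$ requests. If $b>N/4$, answer each request by averaging $\lceil b/\lfloor N/4\rfloor\rceil$ new single-request pools of batch size $\lfloor N/4\rfloor$.

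**Full estimates.** Let $m=\lceil s\rceil$. The routine $\mathrm{Full}(x)$ obtains one gradient $h_i$ at $x$ from every client. It does so by repeatedly drawing half of the remaining clients, rounded up, without repetition. It then draws $m^2$ more gradients at $x$ from all clients. It returns $\frac1N\sum_ih_i$ plus the average of the $m^2$ differences $g-h_i$.

**Algorithm 1 (Federated Pooled Differences).** Let $J\ge0$ be the least integer with $2^Jm\ge\sqrt N$. For $0\le j<J$, put

$$\omega_j=1/J+2^{(j-J)/2},\qquad b_j=\lceil4^jm^2/\omega_j\rceil.$$

Set $x_0=0$ and $R=\lceil\kappa\rceil$. For $u=0,\dots,R-1$:

1. If $2^Jm$ divides $u$, set $v_u=\mathrm{Full}(x_u)$.
2. Otherwise, if $m$ divides $u$, let $2^j$ be the largest power of two dividing $u/m$, and let $u'=u-2^jm$. Open a single-request pool with anchor $x_{u'}$ and batch size $b_j$. Set $v_u$ to $v_{u'}$ plus its answer at $x_u$.
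3. Otherwise, let $u'=m\lfloor u/m\rfloor$. All such steps with the same $u'$ share one pool with anchor $x_{u'}$ and batch size $m^2$. Set $v_u$ to $v_{u'}$ plus its answer at $x_u$.
4. Set $x_{u+1}=x_u-\frac\epsilon L\,v_u/\|v_u\|$, with $0/0=0$.

Output a uniformly random point among $x_0,\dots,x_{R-1}$.

## 4 Convergence Analysis

### 4.1 The Cost of Gradient Differences

**Lemma 1.** *If at least $n_0$ clients are eligible throughout a draw of $b$ gradients, the draw takes at most $4(1+b/K+bE/n_0)$ iterations in expectation.*

*Proof.* Assume $b\ge1$ and let $k=\min\{K,b\}$. Let $X$ be the number of available eligible clients in an iteration. Since $\min\{k,X\}\ge k(1-(1-1/k)^X)$, conditionally on the past we have

$$\mathbb E\min\{k,X\}\ge k\big(1-e^{-n_0/(kE)}\big)\ge\tfrac12\min\{k,n_0/E\}.$$

The sum of $\min\{k,X\}$ over the draw is less than $2b$. Optional stopping gives the claim. ∎

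We will use one further property of draws. A draw without repetition gives a uniform subset of the eligible set. A draw with repetition gives independent uniform subsets, conditionally on their sizes. In either case, a sum of fixed vectors indexed by the drawn clients has the same mean as under independent uniform sampling, and no larger variance.

Consequently, $\mathrm{Full}(x)$ is unbiased and has mean squared error at most $2\sigma^2/m^2\le2\epsilon^2$. By Lemma 1 and $E/N\le1/K$, its expected number of iterations is

$$O(N/K+E\log N+m^2/K).\tag{3}$$

**Lemma 2.** *Suppose each of the $\ell$ requests to a pool lies within distance $r$ of $\bar x$. Suppose also that each is determined by the earlier answers and by the history before the pool was opened. Then the answer $\Delta$ to each request $x$ satisfies*

$$\mathbb E\|\Delta-\nabla f(x)+\nabla f(\bar x)\|^2\le\frac{2L^2r^2+4\sigma^2}b.$$

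*If $\ell=1$, the answer is unbiased given that history. The expected total number of iterations is $O(\ell+\ell b/K+\sqrt{\ell bE/K})$.*

*Proof.* First let $\ell b\le N/4$. For the analysis, generate $h_i$ for all $N$ clients, independently of $\mathcal P$, and let $\bar h$ be their average.

Condition on the history before the pool, on all the $h_i$, and on the identities and gradients drawn for earlier requests. This fixes $x$ and $\mathcal U$. By symmetry, this record is equally likely under every pool containing $\mathcal U$. Hence $\mathcal P\setminus\mathcal U$ is a uniform subset of the clients outside $\mathcal U$, and so is the set of $b-b'$ new clients.

Independent uniform sampling from all clients would place a $\mathrm{Binomial}(b,|\mathcal U|/N)$ number of samples in $\mathcal U$. Apply the property of draws stated above, given $b'$, and then average over $b'$. It follows that $\Delta$ has conditional mean $\nabla f(x)-\bar h$ and conditional variance at most

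$$\frac1b\Big(\sigma^2+\frac1N\sum_i\|\nabla f_i(x)-h_i\|^2\Big)\le\frac1b\Big(\sigma^2+2L^2r^2+\frac2N\sum_i\|h_i-\nabla f_i(\bar x)\|^2\Big).$$

The right side has expectation at most $(2L^2r^2+3\sigma^2)/b$. The vector $\bar h-\nabla f(\bar x)$ has mean zero and second moment at most $\sigma^2/N\le\sigma^2/b$. This proves both statistical claims.

By Lemma 1, opening the pool costs $O(1+P/K)$. The draw from a nonempty $\mathcal U$ costs

$$O\big(1+b/K+E\,\mathbb E[b']/|\mathcal U|\big)=O(1+b/K).$$

At least $P-\ell b\ge P/2$ pool members are always unused, so the other draw costs $O(1+b/K+bE/P)$. Summing over requests and substituting $P$ gives the stated cost.

If $\ell b>N/4$, we use $O(\ell b/N)$ pools. Since $\sqrt{NE/K}\le N/K$, each costs $O(N/K)$ plus a constant per request. When $b>N/4$, the averaged answers are conditionally independent and unbiased, so the error bound is preserved. ∎

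### 4.2 Convergence on General Non-Convex Functions

**Theorem 2.** *Under Assumptions 1–3, if $\kappa\ge1$, then*

$$T^*=O\left(\frac NK+E\log N+\kappa\Big(1+\frac{\sqrt N+s^2}K+\sqrt{\frac{E(s+\log^3N)}K}\Big)\right).$$

*Proof.* We first bound the error $e_u=v_u-\nabla f(x_u)$. When $m$ divides $u$, it is the sum of one error of $\mathrm{Full}$ and at most one error from each level $j$ of Step 2. Each has mean zero given the history before its computation, so they are orthogonal.

By Lemma 2 with $r=2^jm\epsilon/L$, level $j$ contributes at most $6\omega_j\epsilon^2$. Since $\sum_j\omega_j\le3.5$, we get $\mathbb E\|e_u\|^2\le23\epsilon^2$. Step 3 adds an error of second moment at most $6\epsilon^2$. Therefore $\mathbb E\|e_u\|\le8\epsilon$ for every $u$.

Smoothness gives

$$f(x_{u+1})\le f(x_u)-\frac\epsilon L\|\nabla f(x_u)\|+\frac{2\epsilon}L\|e_u\|+\frac{\epsilon^2}{2L}.$$

Summing over $u$ yields $\mathbb E\|\nabla f(\hat x)\|\le18\epsilon$.

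We next count the expected iterations.

- Step 1 runs at most $1+R/\sqrt N$ times, each at cost (3). This is within the claimed bound because $E/\sqrt N\le\sqrt{E/K}$.

- Level $j$ of Step 2 runs at most $R/(2^jm)$ times. By Lemma 2, the total cost is at most
$$CR\sum_{j<J}\Big(2^{-j}+\frac{2^jm}{K\omega_j}+\sqrt{\frac E{K\omega_j}}\Big)=O\Big(R\Big(1+\frac{\sqrt N}K+J^{3/2}\sqrt{\frac EK}\Big)\Big).$$
Here we used $\omega_j\ge2^{(j-J)/2}$ in the second term and $\omega_j\ge1/J$ in the third.

- A complete block of Step 3 costs $O(m+m^3/K+\sqrt{m^3E/K})$, and there are at most $R/m$ of them. For a final incomplete block, use $\sqrt{\ell bE/K}\le E+\ell b/K$. The total is $O(E+R(1+m^2/K+\sqrt{mE/K}))$.

Finally, run the algorithm with $\epsilon/108$ in place of $\epsilon$, and stop it at six times the bound on its expected cost. By Markov's inequality, stopping early and returning an inaccurate point each have probability at most $1/6$. ∎

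To combine the bounds, we use one outside result. Peng, Tang and Jia [11] prove that, for $N,\kappa\ge C$, a randomized algorithm with unrestricted access to exact gradients of the $f_i$ needs $\Omega(N+\sqrt N\kappa)$ of them to find an $\epsilon$-stationary point under Assumption 1.

**Corollary 1.** *For $N,\kappa\ge C$, let*

$$\mathcal T=\frac NK+\kappa\Big(1+\frac{\sqrt N+s^2}K+\sqrt{\frac{Es}K}\Big).$$

*Then $c\,\mathcal T\le T^*\le C\,\mathcal T\log^{3/2}N$. Moreover, $T^*=\Theta(\mathcal T)$ in each of the following cases:*

1. *$EK\le N/\log^3N$;*
2. *$s\ge\log^3N$ and $\kappa\ge\sqrt N$.*

*Proof.* The result of [11] gives the lower bound $(N+\sqrt N\kappa)/K$. The bound $\kappa(1+s^2/K)$ is that of [9, 10], and Appendix A.4 verifies it for our protocol. Theorem 1 gives the last term when $1\le s\le(EK)^{1/3}$. For smaller $s$ we have $\sqrt{Es/K}\le\sqrt N/K$, and for larger $s$ we have $\sqrt{Es/K}\le s^2/K$. The upper bounds follow from Theorem 2 and $EK\le N$. ∎

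For example, take $s=N^{1/4}$, $\kappa\ge\sqrt N$ and $1\le K\le N^{1/4}$. Then

$$T^*=\Theta\big(\kappa\sqrt N/K\big)\quad\text{if }E=1,\qquad\qquad T^*=\Theta\big(\kappa\sqrt{N/K}\big)\quad\text{if }E=N^{3/4}.$$

In both cases the server can collect $\Theta(K)$ gradients per iteration. Intermittent availability alone turns the linear speedup into a square-root speedup.

## 5 Extension to Communication Round-Based Setting

Yan et al. also allow several local gradients per participation, and their bound on the number of rounds does not improve with that number. In the present model, a second gradient already helps.

**Theorem 3.** *Suppose each selected client can return stochastic gradients at two points chosen by the server, using independent samples. Under Assumptions 1–3, if $\kappa\ge1$, the number of rounds needed is*

$$O\left(\frac NK+E\log N+\kappa\Big(1+\frac{\sqrt N\log N+s^2}K\Big)\right).$$

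*Proof.* Answer each request of Algorithm 1 by a draw of size $b$ from all clients, in which every participant returns its gradient difference between $x$ and $\bar x$. The average is unbiased and has variance at most $(L^2r^2+2\sigma^2)/b$. By Lemma 1, it costs $O(1+b/K)$ rounds.

The proof of Theorem 2 now applies without the square-root terms. For Step 1, use $E\log N/\sqrt N\le\sqrt N\log N/K$. ∎

In the example above, with $E=N^{3/4}$ and $K=N^{1/4}$, the second gradient saves a factor $\Omega(N^{1/8}/\log N)$.

## 6 Conclusion

With one gradient per participation, random intermittent availability adds the term $LB\sqrt{E\sigma/K}\,\epsilon^{-5/2}$ to the optimal complexity. It forces a sublinear speedup at intermediate accuracies. As $\epsilon\to0$ with the other parameters fixed, the usual variance term dominates and the linear speedup returns.

A factor of at most $O(\log^{3/2}N)$ remains open outside the two cases of Corollary 1. The lower bound uses high dimension, and the upper bound uses independent availability and known problem parameters.

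## Appendix A: Detailed Proof of the Lower Bound

Throughout, $o(1)$ refers to $D\to\infty$ with the other parameters fixed. It is uniform over algorithms.

### A.1 Regularity

Call the hidden vectors *regular* if, for all indices,

$$|\langle\theta_k,\theta_l\rangle-\mathbf 1_{k=l}|\le10^{-3},\qquad\|g_{ijl}\|\le2,\qquad\Big\|\frac1N\sum_ig_{ijl}\Big\|\le\frac2{\sqrt N}.$$

This event has probability $1-o(1)$. Let $F$ and $\bar\Psi$ be the averages of the $F_i$ and the $\Psi_i$.

**Lemma 3.** *For regular hidden vectors and sufficiently small $\nu$, every $F_i$ is $L_0$-smooth for an absolute constant $L_0$. Moreover,*

$$\|\nabla F_i\|\le C(\sqrt n+A_Q),\qquad\|\nabla\bar\Psi\|\le\eta/2,\qquad F(0)-\inf F\le Cn.$$

*Proof.* All gradients involved are locally Lipschitz, so it suffices to bound Hessians almost everywhere.

The integral in (1) depends on $w_k$ only through $-200S_k(z)a_k$, where $S_k(z)=\int_0^z\phi_k\in[0,1]$. Its Hessian in the $w$ variables is block diagonal with bounded blocks, as is the Hessian of the $H$ terms. Every other second derivative involves at most two indices $k$ at any given $z$. Thus $\Phi$ is $O(1)$-smooth. Each block of its gradient is bounded, so $\|\nabla\Phi\|=O(\sqrt n)$.

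Scale $j$ of (2) has gradient norm $O(\nu A_j)$ and Hessian norm $O(\nu A_j/d_j)=O(\nu2^{-j/4})$. Summing over $j$ proves the claims about $F_i$.

Since $s^3\le EK\le N$, we have $A_Q^2\le3\sqrt{EKs}\le3N$. Hence $\|\nabla\bar\Psi\|\le C\nu A_Q/\sqrt N\le\eta/2$.

Finally, $F(0)=0$. The integral in (1) is at least $-(n+1)$, and the middle sum is bounded. The function $\bar\Psi$ vanishes at $y=0$, so $|\bar\Psi|\le\eta\|y\|/2$. This is absorbed by $MH(y)\ge M(\|y\|-2)$. ∎

### A.2 Large Gradients before the End of the Chain

**Lemma 4.** *For regular hidden vectors and sufficiently large $M$, every point with $a_n=0$ has $\|\nabla\Phi\|>\eta$. Hence it has $\|\nabla F\|>\eta/2$.*

*Proof.* Suppose $\|\nabla\Phi\|\le\eta$. The $z$-derivative of the middle sum in (1) is at most $20$ in absolute value. Therefore $a(z)\in[\frac14,\frac34]$.

We have $a(z)=1$ for $z\le0$ and $a(z)=0$ for $z\ge n$, so $0<z<n$. Also, $\sum_k\phi_k(z)(1-a_k)\ge\frac14$, with at most two nonzero terms. Hence some $k\in\{1,\dots,n\}$ has $\phi_k(z)\ge\frac18$ and $a_k<1$.

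For $v\in\{y,w_k\}$, write $\nabla_v\Phi=M\nabla H(v)-\rho'(v)^\top p_v$, where $\rho'$ is the Jacobian and

$$p_y=\sum_{l=1}^n\phi_l(z)\big(a(z)\theta_l+10^{-3}\rho(w_l)\big),\qquad p_{w_k}=10^{-3}\phi_k(z)\rho(y)+\mu\theta_k,$$

$$\mu=\alpha'(\langle\theta_k,\rho(w_k)\rangle)\Big(200S_k(z)+\phi_k(z)\sum_{l=1}^n\phi_l(z)\langle\theta_l,\rho(y)\rangle\Big).$$

Since $\phi$ is $\frac\pi2$-Lipschitz, $S_k\ge\phi_k^2/\pi\ge\phi_k/(8\pi)$. The sum in the formula for $\mu$ is at least $-3.01$. Thus $\mu\ge0$.

Both $\|\rho'(v)^\top p_v\|$ are bounded by an absolute constant that does not depend on $M$. Choose $M$ to exceed it by more than one. Then $\|v\|<2$, so $\rho(v)=v$ and $\rho'(v)=I$.

It follows that $p_v+e=\lambda v$ for some $\|e\|\le\eta$ and $\lambda\ge0$, where $\lambda>0$ only if $\|v\|>1$. Therefore, whenever the numerator is positive,

$$\langle v,\theta_k\rangle\ge\frac{\langle p_v+e,\theta_k\rangle}{\|p_v+e\|}.\tag{4}$$

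For $v=y$, the numerator is at least $\frac14(\frac{0.999}8-0.001)-0.004>\frac1{40}$, and the denominator is at most $1$. So $\langle y,\theta_k\rangle\ge\frac1{40}$.

For $v=w_k$, put $\gamma=10^{-3}\phi_k(z)\ge125\eta$. Then (4) gives

$$\langle w_k,\theta_k\rangle\ge\frac{0.016\gamma+0.999\mu}{2.01\gamma+1.001\mu}>\frac1{200}.$$

Hence $a_k=1$, a contradiction. ∎

### A.3 Every Step Requires Information

Treat the output as a query in iteration $T+1$. A point *unlocks* $k$ if $\langle\theta_l,\rho(w_l)\rangle>\frac1{400}$ for some $l\ge k$. Let $\tau_k$ be the first iteration with a query that unlocks $k$, or $\infty$ if there is none. Put $\tau_0=1$ and $\tau_{n+1}=\infty$.

Call a query *$k$-informative* if $k-1<z<k$, $\|y\|<3$, and either $k=1$ or $\langle\theta_{k-1},\rho(w_{k-1})\rangle>\frac1{400}$. Such queries cannot occur before $\tau_{k-1}$.

Among the queries made before iteration $t$, call $q$ *isolated at scale $j$* if its client has no other query with $|z-z_q|<2d_j$. Let $j(q)$ be the largest such scale in $\{0,\dots,Q\}$, or $-1$ if there is none. With $A_{-1}=2^{-3/4}s$, define

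$$\Lambda_k(t)=\sum_{\substack{q\text{ before }t\\ q\ k\text{-informative}}}A_{j(q)}^{-2}.$$

**Lemma 5.** *There is an absolute constant $c_0>0$ such that, with probability $1-o(1)$, every $k\in\{1,\dots,n\}$ with $\tau_k\le T+1$ satisfies $\Lambda_k(\tau_k)\ge c_0$. In particular, $\tau_k>\tau_{k-1}$ for these $k$.*

*Proof.* Fix $k$. Consider an auxiliary run with the same randomness, in which $a_l$ is replaced by zero for all $l\ge k$. At a point that does not unlock $k$, the answers are unchanged. The two runs therefore have the same queries through iteration $\tau_k$.

The auxiliary objective does not involve $\theta_l$ for $l>k$. It involves $\theta_k$ only through the linear term

$$-\phi_{k-1}(z)\phi_k(z)a_{k-1}\langle\theta_k,\rho(y)\rangle,$$

whose gradient vanishes at queries that are not $k$-informative.

Condition on $\theta_1,\dots,\theta_{k-1}$, the available sets, and the algorithm's random seed. Fix $t\le T+1$. For any realized answers before $t$, the likelihood of the remaining hidden vectors is the same as if the realized queries had been fixed in advance. The posterior of $\theta_k$ is therefore Gaussian, with some mean $\hat\theta$ and covariance

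$$V=(DI+\mathbf B^\top\Sigma^{-1}\mathbf B)^{-1}\preceq I/D.$$

Here $\mathbf B\theta_k$ is the contribution of $\theta_k$ to the stacked answers, and $\Sigma$ is the covariance due to masks and noise for those fixed queries.

For each informative query $q$ with $j=j(q)\ge0$, choose $l$ with $\phi(z_q/d_j-l)\ge\frac12$. By isolation, the vector $g_{ijl}$ of its client affects no other answer. Discarding the covariance of all remaining mask vectors gives $\Sigma\succeq\operatorname{diag}(\Sigma_q)$, with one block per query.

Let $u\in\mathbb R^D$ be a unit vector orthogonal to the $y$-parts of all these queries, and let $\tilde u=(0,u,0,\dots,0)$. At an informative query, the corresponding block of $\mathbf Bu$ is $\tilde u$ times a scalar in $[-1,0]$. Since $\|y\|<3<2d_j$, the retained mask term is locally

$$\nu A_j\phi(z/d_j-l)\langle g_{ijl},y\rangle.$$

Hence $\tilde u$ is an eigenvector of $\Sigma_q$. Its eigenvalue is at least $\eta^2s^2/(8D)$, and at least $\nu^2A_{j(q)}^2/(4D)$ when $j(q)\ge0$. Thus

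$$u^\top V^{-1}u\le D(1+C\Lambda_k(t)).$$

Such vectors $u$ fill the unit sphere of a subspace of dimension at least $D-TK$. Using $u^\top Vu\ge1/(u^\top V^{-1}u)$, we obtain

$$\operatorname{tr}V\ge\frac{1-TK/D}{1+C\Lambda_k(t)}.$$

The quantity $\|\hat\theta\|^2+\operatorname{tr}V$ is a conditional expectation of $\|\theta_k\|^2$. Its expected distance from $1$ is therefore at most $\sqrt{2/D}$. So $\|\hat\theta\|^2\le C\Lambda_k(t)+o(1)$ with probability $1-o(1)$.

Each query of iteration $t$ is determined by the earlier answers. Since $\|\rho\|\le3$ and $V\preceq I/D$, with probability $1-o(1)$ it satisfies

$$\langle\theta_k,\rho(w_k)\rangle\le3\sqrt{C\Lambda_k(t)}+o(1).$$

For $l>k$, independence gives $\langle\theta_l,\rho(w_l)\rangle=o(1)$ with probability $1-o(1)$. Choose $c_0$ with $3\sqrt{Cc_0}<\frac1{400}$, and take a union bound over all $k$, iterations and queries. ∎

### A.4 Proof of Theorem 1

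Let $k_t=\min\{k\ge1:\tau_k\ge t\}$. Let $\mathcal R_j(t)$ be the set of clients queried before iteration $t$ at some point with $|z-k_t|\le3d_j$. Define

$$W_t=\sum_{j=0}^Q\frac{|\mathcal R_j(t)|}{A_j^2},\qquad Y_t=\sum_{j=0}^Q\frac{|\mathcal R_j(t)\cap\mathcal C^t|}{A_j^2}.$$

The sets $\mathcal R_j(t)$ are determined by the hidden vectors and the history before $t$. By Assumption 3, the conditional expectation of $Y_t$ given these is $W_t/E$.

Suppose that $\tau_n\le T+1$ and that the event of Lemma 5 holds. The windows $I_k=[\tau_{k-1},\tau_k)$ are disjoint and nonempty, and $k_t\in\{k-1,k\}$ for $t\in I_k$.

**Non-isolated queries require returns.** Consider the queries made before $\tau_k$. We claim that the number of $k$-informative ones that are not isolated at scale $j$ is at most

$$2\sum_{t\in I_k}|\mathcal R_j(t)\cap\mathcal C^t|.$$

We check this client by client, using that *a client answers at most one query per iteration*.

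- If the client has $r\ge2$ informative queries, all but the first occur while it belongs to $\mathcal R_j(t)\cap\mathcal C^t$. The claim follows from $r\le2(r-1)$.
- If it has exactly one, and that query is not isolated, the client has another query within clock distance $2d_j$. The later of the two occurs at some $t\in I_k$. Since $2d_j+1\le3d_j$, the client then belongs to $\mathcal R_j(t)\cap\mathcal C^t$.

If $j(q)<Q$, then $q$ is not isolated at scale $j(q)+1$, and $A_{j(q)}^{-2}\le3A_{j(q)+1}^{-2}$. Lemma 5 and the claim therefore give

$$c_0\le\Lambda_k(\tau_k)\le\frac{K|I_k|}{A_Q^2}+6\sum_{t\in I_k}Y_t.\tag{5}$$

**Most windows have few nearby queries.** For $t\in I_k$,

$$W_t\le W_k^*:=\sum_{j=0}^QA_j^{-2}\,\#\{q:|z_q-k|\le4d_j\},$$

where the count runs over the at most $TK$ answered queries. At scale $j$, each query is counted for at most $9d_j$ values of $k$. Hence

$$\sum_{k=1}^nW_k^*\le TK\sum_{j\ge0}\frac{9d_j}{A_j^2}\le\frac{62TK}s.$$

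At least $n/2$ indices therefore have $W_k^*\le\bar W:=124TK/(sn)$. Summing (5) over them gives

$$\frac{c_0n}2\le Z:=\frac{TK}{A_Q^2}+6\sum_{t=1}^TY_t\,\mathbf 1\{W_t\le\bar W\}.$$

The variable $Z$ is defined on every run, and

$$\mathbb EZ\le\frac{TK}{\sqrt{EKs}}+\frac{744\,T^2K}{Esn}.$$

If $T\le c_1n\sqrt{Es/K}$, then $\mathbb EZ\le(c_1+744c_1^2)n$. For a small absolute constant $c_1$, Markov's inequality gives $\Pr(\tau_n\le T+1)\le\frac1{10}+o(1)$.

Take $D$ large. By averaging, some fixed regular choice of hidden vectors has $\Pr(\tau_n\le T+1)\le\frac15$. Outside that event, Lemma 4 gives $\|\nabla F\|>\eta/2$ at every query and at the output.

**Rescaling.** Set

$$f_i(x)=\frac{L\lambda^2}{L_0}F_i(x/\lambda),\qquad\lambda=\frac{2L_0\epsilon}{\eta L}.$$

Gradients are multiplied by $2\epsilon/\eta$, and we scale the noise by the same factor. Each $f_i$ is $L$-smooth, the variance is $\sigma^2$, and the gradient threshold becomes $\epsilon$.

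The initial gap is at most $Cn\epsilon^2/L$. It is at most $B$ for $n=\lfloor c_2\kappa\rfloor$ with a small absolute constant $c_2$, and $n\ge1$ because $\kappa\ge C$. Lemma 3 and $s^2\le A_Q^2\le3\sqrt{EKs}$ give the stated bound on $\mathbb E\|g\|^2$. This proves Theorem 1. ∎

**The known terms used in Corollary 1.** For any $s>0$, take $\Psi_i=0$. Lemmas 3–5 hold with $j(q)=-1$ for all queries. Unlocking $n$ then requires $n$ nonempty windows, each containing $\Omega(s^2)$ queries. This recovers $T^*=\Omega(\kappa(1+s^2/K))$.
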